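\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\id{\operatorname{id}}
\newcommand\Lip{\operatorname{Lip}}
\newcommand\spr{\operatorname{spr}}
\newcommand\N{{\mathbb N}}
\newcommand\R{{\mathbb R}}
\newcommand\B{{\mathbb B}}
\newcommand\K{\mathcal{K}}
\newcommand\KL{\mathcal{KL}}
\newcommand\Ki{\mathcal K_\infty}
\newcommand\V{\mathcal V}
\newcommand\Z{\mathcal Z}
\newcommand\nrm[1]{\|#1\|_\infty}
\renewcommand\labelenumi{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Non-Conservative Relaxed ISS Small-Gain Theorems\\ beyond Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

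\begin{document}
\maketitle

\begin{abstract}
The relaxed small-gain conditions of Geiselhart and Wirth imply input-to-state stability (ISS) of a discrete-time interconnection. Their necessity is known under assumptions on the rate of decay. We consider systems that are continuous near the origin and whose unforced dynamics are $C^1$ there, and we allow subsystems to overlap. We show that the conditions are necessary for all ISS systems with a given linearization if and only if the linearization and the decomposition satisfy an explicit cone condition. Here the number of steps is constant near the origin and bounded on bounded sets. It can be taken constant everywhere precisely when a large-signal estimate holds. For small Lipschitz perturbations of the linearization with additive inputs, it can be taken independent of the system, however slow the decay. If the linearization has $d$ eigenvalues on the unit circle, the cone condition can always be met by letting the subsystems share $d$ scalar coordinates. For two or more disjoint subsystems it holds if and only if $d=0$, or $d=1$ and all participation factors are positive.
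\end{abstract}

\begingroup
\small \textbf{Keywords:}
input-to-state stability, finite-step Lyapunov functions, converse small-gain theorems, center manifolds, overlapping decompositions
\endgroup

\section{Introduction}\label{sec:intro}

Small-gain theorems establish input-to-state stability (ISS, \cite{Son89}) of an interconnection from estimates for its components, see \cite{JTP94,DRW10} and, for discrete time, \cite{JW01}. In their classical form they apply only if every component is ISS. This restriction disappears if the estimates are imposed after a finite number $M$ of steps of the interconnected system. The idea goes back to \cite{AP98} and was developed for systems without inputs in \cite{GGLW14,GL15,GLW15}. Geiselhart and Wirth \cite{GW16} proved the corresponding \emph{relaxed ISS small-gain theorem}. They also showed that it is non-conservative for exponentially ISS (expISS) systems: every such system satisfies its hypotheses for some $M$.

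The most general converse that we know of is due to Noroozi, Geiselhart, Gr\"une, R\"uffer and Wirth \cite[Theorem~11]{NGGRW18}. It covers some systems that are not expISS. It assumes an ISS Lyapunov function with bounds $\underline\alpha,\overline\alpha$ and decay rate $\alpha$ such that $\alpha^M<\underline\alpha\circ(\frac1c\id)\circ\overline\alpha^{-1}$ for some $M$, where $c$ is a constant of norm equivalence. The converse for infinite networks in \cite{NMW} concerns expISS, and the recent application \cite{NS26} also relies on decay assumptions. All of these converses wait until the norm of the state, or another prescribed measure of its size, has decreased. Near an equilibrium that is not exponentially stable, this waiting time may be unbounded.

In this paper we remove the assumption on the decay near the equilibrium and determine exactly when this is possible. We assume that the system is continuous near the origin and that its unforced dynamics are $C^1$ there, with linearization $A$. Subsystems are allowed to overlap. We introduce a cone condition on $A$ and the decomposition, called \emph{admissibility}. Our main result, Theorem~\ref{theo:main}, states that admissibility is equivalent to each of the following statements.
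\begin{itemize}
\item For all systems with linearization $A$, ISS is equivalent to the relaxed small-gain conditions, with a number of steps that is constant near the origin and bounded on bounded sets.
\item For all systems with linearization $A$, the conditions hold with a constant number of steps if and only if the system is ISS and satisfies a large-signal estimate. This estimate places no restriction on small states.
\item There is a single $M$ that works for all ISS systems $x(k+1)=f(x(k))+u(k)$ with $f(0)=0$ and $f-A$ of sufficiently small Lipschitz constant.
\end{itemize}
The last statement is of interest for expISS systems as well, because the number of steps chosen in \cite{GW16} tends to infinity as the decay becomes slower. For $C^1$ systems with additive inputs whose Jacobian converges at infinity, the large-signal estimate can be replaced by admissibility for the limit (Corollary~\ref{cor:infty}).

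Let $d$ be the number of eigenvalues of $A$ on the unit circle. Exponential stability corresponds to $d=0$, and then every decomposition is admissible. For $N\geq2$ disjoint subsystems, which is the setting of \cite{GW16}, the only other admissible case is $d=1$ with positive participation factors. If $d=1$ and one factor is negative, then no system with this linearization satisfies the conditions. In particular, the theorem of \cite{GW16} is conservative for general ISS systems. On the other hand, every decomposition becomes admissible when the subsystems share $d$ suitable scalar coordinates. Thus we obtain a converse theorem for every ISS system of the stated regularity. For scalar subsystems and $2\leq d<n$, where $n$ is the state dimension, fewer shared coordinates never give admissibility.

The converse rests on a construction that turns an arbitrary Lyapunov function into a maximum of local functions. Its cost is a number of steps that depends only on $A$ and the decomposition. We use the classical reduction to a center manifold \cite{Kel67,HPS77}. The counterexamples combine conjugations in the style of \cite{AK70} with slowly varying linear systems \cite{Des70}. Overlapping decompositions are due to \cite{IS80}, and participation factors to \cite{PVS82}. For scalar subsystems and $d=1$, positivity of these factors is, up to signs of coordinates, the Perron--Frobenius property behind eventual monotonicity \cite{SM}. This special case is therefore related to the max-separable Lyapunov functions for monotone systems in \cite{DIRR15}.

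Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:prob} states the problem and defines admissibility. Section~\ref{sec:lyap} constructs separable finite-step Lyapunov functions. The main results are in Section~\ref{sec:sgt}, and Section~\ref{sec:example} discusses an example. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation and conventions}

We let $\N=\{0,1,\dots\}$ and $\R_+=[0,\infty)$, and we order $\R^N$ componentwise. Norms are denoted by $|\cdot|$, operator norms by $\|\cdot\|$, and closed balls by $\B(x,r)$. Our statements do not depend on the norms, except for the values of constants, so we choose convenient norms in the proofs. For a sequence $u$ we put $\nrm{u}=\sup_k|u(k)|$. We write $f^k$ for the $k$th iterate of a map and $\Lip f$ for its global Lipschitz constant. The spectral radius of $A$ is $\spr A$, and $A$ is \emph{Schur} if $\spr A<1$.

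\subsection{Comparison functions}

The classes $\K$, $\Ki$ and $\KL$ have their usual meaning, and $\alpha<\id$ means $\alpha(s)<s$ for $s>0$. A function $W:\R^n\to\R_+$ is \emph{proper and positive definite} if $\alpha_1(|\xi|)\leq W(\xi)\leq\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\Ki$. The following facts are well known.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item A nondecreasing function $\R_+\to\R$ whose limit at $0+$ is nonpositive is bounded above by a $\Ki$-function.
\item If $\rho\in\Ki$ and $\rho<\id$, there is $\varphi\in\Ki$ with $\varphi\circ\rho=\frac12\varphi$.
\item \cite[Proposition~7]{Son98} For $\beta\in\KL$ there are $\alpha_1,\alpha_2\in\Ki$ with $\alpha_1(\beta(s,k))\leq4^{-k}\alpha_2(s)$ for all $s,k\geq0$.
\end{enumerate}
\end{lemma}

For (ii), take an increasing homeomorphism $[\rho(1),1]\to[\frac12,1]$ and extend it by the functional equation.

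\subsection{Small-gain conditions}

A monotone map $\Gamma:\R^N_+\to\R^N_+$ satisfies the \emph{small-gain condition} if $\Gamma(s)\not\geq s$ for all $s\neq0$. Gains $\gamma_{ij}\in\Ki\cup\{0\}$ define the map $[\Gamma_\oplus(s)]_i=\max_j\gamma_{ij}(s_j)$. If $\Gamma_\oplus$ satisfies the small-gain condition, then by \cite[Theorem~5.2]{DRW10} there are $\sigma_1,\dots,\sigma_N\in\Ki$ with
\begin{equation}\label{eq:path}
\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\id\qquad\text{for all }i,j.
\end{equation}

\section{Problem statement}\label{sec:prob}

Let $G:\R^n\times\R^m\to\R^n$, and let $x(k,\xi,u)$ be the solution of
\begin{equation}\label{eq:sys}
x(k+1)=G(x(k),u(k))
\end{equation}
with initial state $\xi$ and bounded input $u$. All systems satisfy the standing assumption of \cite{GW16}, which is necessary for ISS.

\begin{assumption}\label{ass:K}
There are $\omega_1,\omega_2\in\K$ with $|G(\xi,\mu)|\leq\omega_1(|\xi|)+\omega_2(|\mu|)$ for all $\xi,\mu$.
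\end{assumption}

The system is \emph{ISS} if there are $\beta\in\KL$ and $\gamma\in\K$ such that, for all $k,\xi,u$,
\begin{equation}\label{eq:ISS}
|x(k,\xi,u)|\leq\beta(|\xi|,k)+\gamma(\nrm u).
\end{equation}
It is \emph{expISS} if one can take $\beta(s,k)=c\kappa^ks$ with $\kappa<1$. We will use the following Lyapunov theorems. The factor $\frac12$ in (ii) is obtained from Lemma~\ref{lem:comp}(ii).

\begin{proposition}\label{prop:known}
Let $G$ be continuous.
\begin{enumerate}
\item \cite[Lemma~3.5]{JW01} The system is ISS if there are a continuous, proper and positive definite $W$ and $\alpha,\sigma\in\Ki$ with $W(G(\xi,\mu))\leq W(\xi)-\alpha(|\xi|)+\sigma(|\mu|)$ for all $\xi,\mu$.
\item \cite[Theorem~7]{NGGRW18} If the system is ISS, there are a continuous, proper and positive definite $W$ and $\gamma\in\Ki$ with $W(G(\xi,\mu))\leq\max\{\frac12W(\xi),\gamma(|\mu|)\}$ for all $\xi,\mu$.
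\end{enumerate}
\end{proposition}

A \emph{decomposition} $C=(C_1,\dots,C_N)$ consists of surjective linear maps $C_i:\R^n\to\R^{n_i}$ with $\bigcap_i\ker C_i=\{0\}$. The state of the $i$th subsystem is $C_ix$. We call $C$ a \emph{partition} if $x=(x_1,\dots,x_N)$ and $C_ix=x_i$. A function $V$ is \emph{separable} if $V=\max_i\V_i\circ C_i$ with proper and positive definite $\V_i:\R^{n_i}\to\R_+$. Separable functions are proper and positive definite. An example is the norm $|x|_C:=\max_i|C_ix|$.

A \emph{horizon} is a map $M:\R^n\to\N\setminus\{0\}$ that is constant near the origin and bounded on bounded sets.

\begin{definition}\label{def:RSG}
System~\eqref{eq:sys} satisfies the \emph{relaxed small-gain conditions} for the decomposition $C$ with horizon $M$ if there are proper and positive definite functions $\V_i$, gains $\gamma_{ij}\in\Ki\cup\{0\}$ and $\gamma_u\in\Ki$ such that $\Gamma_\oplus$ satisfies the small-gain condition and, for all $i,\xi,u$,
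\begin{equation}\label{eq:RSG}
\V_i\big(C_ix(M(\xi),\xi,u)\big)\leq\max\Big\{\max_j\gamma_{ij}\big(\V_j(C_j\xi)\big),\ \gamma_u(\nrm u)\Big\}.
\end{equation}
\end{definition}

For a partition and a constant horizon these are the conditions of \cite{GW16}, in the form given in \cite[Theorem~10]{NGGRW18}. Our converse results produce the gains $\gamma_{ij}=\frac12\id$. These also meet the additional robustness requirements in \cite[Section~5.1]{GW16}.

We say that \eqref{eq:sys} \emph{has linearization $A$} if $G$ is continuous near $(0,0)$ and $G(\cdot,0)$ is $C^1$ near $0$, with derivative $A$ at $0$. No regularity is assumed elsewhere. By the principle of linearized instability, ISS implies $\spr A\leq1$. The problem is to find all pairs $(A,C)$ for which every ISS system with linearization $A$ satisfies the relaxed small-gain conditions.

Let $\spr A\leq1$. Write $\R^n=E\oplus F$, where the invariant subspaces $E$ and $F$ belong to the eigenvalues on and inside the unit circle, respectively. Let $P$ and $Q=I-P$ be the projections onto $E$ and $F$, and put $d=\dim E$. If $d=1$, let $E^+$ be one of the two closed half-lines of $E$. Otherwise let $E^+=E$. Define
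\[
J:=\{i: C_i\text{ is injective on }E\},\qquad
\Z:=\{x\in\R^n: C_ix\in C_iE^+\text{ for all }i\in J\}.
\]

\begin{definition}\label{def:adm}
The decomposition $C$ is \emph{admissible} for $A$ if $J\neq\emptyset$ and $\Z\cap F=\{0\}$.
\end{definition}

The choice of the half-line does not matter. The subsystems in $J$ are those that see all critical modes, and the cone $\Z$ consists of the states that each of them could mistake for a point of $E^+$. Admissibility can be decided by linear algebra if $d\neq1$, and by linear programming if $d=1$. It always holds if $d=0$.

\section{Separable Finite-Step ISS Lyapunov Theorems}\label{sec:lyap}

We first reduce the small-gain conditions to a single inequality. For constant horizons the argument is that of \cite{GW16,NGGRW18}. State-dependent decrease times have been used before, see e.g.\ \cite{Kar12}.

\begin{proposition}\label{prop:normal}
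The relaxed small-gain conditions hold with horizon $M$ if and only if there are a separable $V$ and $\gamma\in\Ki$ such that, for all $\xi,u$,
\begin{equation}\label{eq:normal}
V(x(M(\xi),\xi,u))\leq\max\{\tfrac12V(\xi),\gamma(\nrm u)\}.
\end{equation}
In this case one can take $\gamma_{ij}=\frac12\id$, and the system is ISS.
\end{proposition}

\begin{proof}
Clearly \eqref{eq:normal} gives \eqref{eq:RSG} with $\gamma_{ij}=\frac12\id$. Conversely, take $\sigma_i$ from \eqref{eq:path}, and let $\rho$ be the maximum of $\frac12\id$ and the functions $\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j$. With $\varphi$ from Lemma~\ref{lem:comp}(ii), the function $V=\max_i\varphi\circ\sigma_i^{-1}\circ\V_i\circ C_i$ satisfies \eqref{eq:normal}.

To prove ISS, let $\alpha_1,\alpha_2\in\Ki$ be the bounds of $V$. Along a solution put $k_0=0$ and $k_{l+1}=k_l+M(x(k_l))$. Then
\[
V(x(k_l))\leq\max\{2^{-l}V(\xi),\gamma(\nrm u)\}.
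\]
Let $\bar M(s)=\max_{|\xi|\leq s}M(\xi)$ and $\omega=\id+\omega_1+\omega_2$. By Lemma~\ref{lem:comp}(i) there is $\vartheta\in\Ki$ with $\omega^{\bar M(s)}(s)\leq\vartheta(s)$. Assumption~\ref{ass:K} gives
\[
|x(k)|\leq\vartheta(\max\{|x(k_l)|,\nrm u\}),\qquad k_l\leq k<k_{l+1}.
\]
Put $\tilde\gamma=\vartheta\circ\max\{\id,\alpha_1^{-1}\circ\gamma\}$. If $V(\xi)\leq\gamma(\nrm u)$, then $|x(k)|\leq\tilde\gamma(\nrm u)$ for all $k$. Otherwise $V(x(k_l))\leq V(\xi)$ for all $l$. Hence $k_{l+1}\leq(l+1)T(|\xi|)$, where $T$ is a continuous increasing majorant of $\bar M\circ\alpha_1^{-1}\circ\alpha_2$. In both cases \eqref{eq:ISS} holds with the gain $\tilde\gamma$ and $\beta(s,k)=\vartheta\circ\alpha_1^{-1}(2^{1-k/T(s)}\alpha_2(s))$.
\end{proof}

Next we show that, for an ISS system, only small and large signals matter. We use the following two conditions.
\begin{itemize}
\item[(S)] There are a separable $V^0$, an integer $M_0\geq1$, $r_0>0$ and $\sigma_0\in\Ki$ with
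\[
V^0(x(M_0,\xi,u))\leq\tfrac12V^0(\xi)+\sigma_0(\nrm u)\qquad\text{if }|\xi|\leq r_0,\ \nrm u\leq r_0 .
\]
\item[(L)] There are a separable $V^\infty$, an integer $M_\infty\geq1$ and a nondecreasing $b:\R_+\to\R_+$ with
\[
V^\infty(x(M_\infty,\xi,u))\leq\tfrac12V^\infty(\xi)+b(\nrm u)\qquad\text{for all }\xi,u.
\]
\end{itemize}
Since $b(0)$ may be positive, (L) does not restrict the decay of small states. It holds with $V^\infty=|\cdot|_C$ whenever $G(\xi,\mu)-A'\xi$ is bounded for bounded $\mu$, for some Schur matrix $A'$. An expISS system satisfies both conditions with $|\cdot|_C$.

\begin{theorem}\label{theo:glue}
Let \eqref{eq:sys} be ISS and satisfy {\rm(S)}. Then it satisfies the relaxed small-gain conditions with some horizon. It satisfies them with a constant horizon if and only if {\rm(L)} holds.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:normal}, (L) is necessary for a constant horizon. Given $V$ and $M$, put
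\[
\Delta(\xi,u)=V(x(M(\xi),\xi,u))-\tfrac14V(\xi).
\]
It suffices to choose a separable $V$ and a horizon $M$ such that $\sup\{\Delta(\xi,u):\xi\in\R^n,\nrm u\leq s\}$ is finite for all $s$ and has a nonpositive limit as $s\downarrow0$. Indeed, then $\Delta\leq\sigma(\nrm u)$ for some $\sigma\in\Ki$, and \eqref{eq:normal} holds with the gain $2\sigma$.

For the first assertion let $V=V^0$. For the second let
\[
V=\max\{\min\{V^0,1\},\,V^\infty-1\}.
\]
This function is separable, with local functions $\max\{\min\{\V^0_i,1\},\V_i^\infty-1\}$, and it satisfies $|V-V^\infty|\leq1$. In both cases $V=V^0$ on some ball $\B(0,r_1)$ with $0<r_1\leq r_0$. Let $\alpha_1,\alpha_2$ be the bounds of $V$. With $\beta,\gamma$ from \eqref{eq:ISS}, choose $r\in(0,r_1]$ such that $\beta(r,0)+\gamma(r)\leq r_1$. We record two estimates.

(a) Let $|\xi|\leq r$ and let $M(\xi)$ be a multiple of $2M_0$. Then $\Delta\leq\alpha_2(\beta(r,0)+\gamma(\nrm u))$. If $\nrm u\leq r$, the solution stays in $\B(0,r_1)$, and iterating (S) gives $\Delta\leq2\sigma_0(\nrm u)$.

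(b) If $|\xi|>r$ and $\alpha_2(2\beta(|\xi|,M(\xi)))\leq\frac14\alpha_1(r)$, then $\Delta\leq\alpha_2(2\gamma(\nrm u))$ by \eqref{eq:ISS}.

For the first assertion, let $M(\xi)=2M_0$ on $\B(0,r)$. Elsewhere let $M(\xi)$ be the least positive integer for which (b) applies. This is a horizon with the required property.

Now assume (L), and let $M$ be a constant multiple of $6M_0M_\infty$. Iterating (L) gives $V^\infty(x(M,\xi,u))\leq\frac18V^\infty(\xi)+2b(\nrm u)$, so that
\[
\Delta(\xi,u)\leq2+2b(\nrm u)-\tfrac18V(\xi).
\]
Thus $\Delta$ is bounded above for bounded inputs. Moreover, there is $R>r$, independent of $M$, such that $\Delta\leq0$ for $|\xi|\geq R$ and $\nrm u\leq1$. Take $M$ so large that (b) applies for $r<|\xi|\leq R$. Together with (a), this completes the proof.
\end{proof}

The next theorem is the main step. It replaces an arbitrary function $W$ by a separable function that inherits the decrease estimates of $W$. No stability is assumed.

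\begin{theorem}\label{theo:sep}
Let $C$ be admissible for $A$, and let $d\geq1$. There are $\varepsilon>0$, $c\geq1$ and an integer $M\geq1$, depending only on $A$ and $C$, with the following property. Let $f(0)=0$ and $\Lip(f-A)\leq\varepsilon$, and let $W$ be continuous, proper and positive definite. Then there is a continuous separable $V$ such that for all $\xi,w\in\R^n$ there are $z,w'\in\R^n$ with
\begin{equation}\label{eq:sep}
|z|\leq c|\xi|,\qquad|w'|\leq c|w|,\qquad W(z)\leq V(\xi),\qquad V(f^M(\xi)+w)\leq W(f^M(z)+w').
\end{equation}
\end{theorem}

For the proof, choose $0<\kappa<\lambda<1$ and a norm on $\R^n$ such that
\begin{equation}\label{eq:norm}
|x|=\max\{|Px|,|Qx|\},\qquad|A\eta|\leq\kappa|\eta|\ \ (\eta\in F),\qquad|Ae|\geq\lambda|e|\ \ (e\in E).
\end{equation}
For a map $\psi:E\to F$ put
\[
\iota(e)=e+\psi(e),\qquad\tau(x)=Qx-\psi(Px),
\]
so that $x=\iota(Px)+\tau(x)$. For $K>0$ define
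\[
D_K(x)=\{e\in E:|e-Px|\leq K|\tau(x)|\}\qquad\text{if }d\geq2.
\]
If $d=1$, let $D_K(x)$ be the convex hull of this set and $0$. In this way a state is represented by a set of critical states, which grows with the distance of the state from the graph of $\psi$. Admissibility enters only through the following lemma.

\begin{lemma}\label{lem:cover}
Let $C$ be admissible for $A$, and let $d\geq1$. There is $L\geq1$ such that, whenever $\psi(0)=0$ and $\Lip\psi\leq1/L$,
\begin{equation}\label{eq:cover}
C_ix^i=C_ix\ \text{ for }i=1,\dots,N\qquad\Longrightarrow\qquad D_{1/L}(x)\subset\bigcup_{i=1}^ND_L(x^i).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that for every integer $L\geq1$ there are $\psi,x,x^1,\dots,x^N$ that violate \eqref{eq:cover}. We suppress their dependence on $L$ and put
\[
\eta=\tau(x),\quad\eta_i=\tau(x^i),\quad t_i=Px^i-Px,\quad\theta_i=\psi(Px^i)-\psi(Px).
\]
Then $|\theta_i|\leq|t_i|/L$ and
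\begin{equation}\label{eq:mix}
C_i\eta=C_i(t_i+\theta_i+\eta_i).
\end{equation}
For $i\in J$ the map $C_i$ is injective on $E$. Hence there is a constant $a$ such that, for all large $L$,
\begin{equation}\label{eq:ti}
|t_i|\leq a(|\eta|+|\eta_i|),\qquad i\in J.
\end{equation}

If $d\geq2$, the ball $D_{1/L}(x)$ is contained in none of the balls $D_L(x^i)$. Therefore
\begin{equation}\label{eq:fail}
L|\eta_i|<|t_i|+|\eta|/L\qquad\text{for all }i.
\end{equation}
If $d=1$, identify $E$ isometrically with $\R$. The union in \eqref{eq:cover} is an interval containing $0$. So either $Px+|\eta|/L$ lies to its right or $Px-|\eta|/L$ lies to its left. Along a subsequence there is thus a fixed sign $\varsigma\in\{-1,1\}$ with
\begin{equation}\label{eq:fail1}
\varsigma t_i+L|\eta_i|<|\eta|/L\qquad\text{for all }i.
\end{equation}
Again \eqref{eq:fail} follows.

By \eqref{eq:ti} and \eqref{eq:fail} we have $(L-a)|\eta_i|<(a+1)|\eta|$ for $i\in J$. Since $J\neq\emptyset$, this shows that $\eta\neq0$ for large $L$. For $i\in J$ it also shows that $\eta_i/|\eta|\to0$, that $t_i/|\eta|$ is bounded, and that $\theta_i/|\eta|\to0$. Pass to a subsequence with $\eta/|\eta|\to\eta^*\in F\setminus\{0\}$ and $t_i/|\eta|\to t_i^*\in E$. Then \eqref{eq:mix} gives $C_i\eta^*=C_it_i^*$ for all $i\in J$. If $d=1$, then also $\varsigma t_i^*\leq0$ for all $i\in J$, by \eqref{eq:fail1}. In either case $\eta^*$ or $-\eta^*$ belongs to $\Z\cap F$, which contradicts admissibility.
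\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sep}]
Take $L$ from Lemma~\ref{lem:cover} and put
\[
\varepsilon=\frac{\lambda-\kappa}{8L},\qquad q=\frac{\kappa+(2+L)\varepsilon}{\lambda-\varepsilon}<1,\qquad c=1+2L.
\]
Let $M$ be the least positive integer with $q^ML\leq1/L$. Given $f$, take $\psi$ and $g=P\circ f\circ\iota$ from Lemma~\ref{lem:graph} with $\delta=1/L$. Then $\iota$ is an isometry with $\iota(0)=0$, and $f\circ\iota=\iota\circ g$.

\emph{Evolution of the sets $D_K$.} Let $K\geq1/L$, let $|e'-Pf(x)|\leq K|\tau(f(x))|$, and put $e=g^{-1}(e')$. By Lemma~\ref{lem:graph},
\[
(\lambda-\varepsilon)|e-Px|\leq|e'-g(Px)|\leq\big(K(\kappa+2\varepsilon)+\varepsilon\big)|\tau(x)|\leq(\lambda-\varepsilon)qK|\tau(x)|.
\]
Hence $D_K(f(x))\subset g(D_{qK}(x))$. This also holds for $d=1$, because then $g(D_{qK}(x))$ is an interval containing $0$. Applying the inclusion for $K=L,qL,\dots,q^{M-1}L$, we obtain
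\begin{equation}\label{eq:shadow}
D_L(f^M(x))\subset g^M(D_{1/L}(x)).
\end{equation}

\emph{The local functions.} Let $1/L\leq K\leq L$. Since $\Lip\tau\leq2$, the map $D_K$ is $c$-Lipschitz in the Hausdorff metric. Furthermore,
\[
\frac{|x|}{L}\leq|Px|+K|\tau(x)|=\max_{e\in D_K(x)}|e|\leq c|x|.
\]
It follows that
\[
W_K(x):=\max_{e\in D_K(x)}W(\iota(e))
\]
is continuous, proper and positive definite. Define
\[
\V_i(y):=\min\{W_L(x):C_ix=y\},\qquad V:=\max_i\V_i\circ C_i.
\]
Let $C_i^+$ be a linear right inverse of $C_i$. If $\alpha_1,\alpha_2$ are the bounds of $W_L$, then
\[
\alpha_1(|y|/\|C_i\|)\leq\V_i(y)\leq\alpha_2(\|C_i^+\|\,|y|).
\]
For $y$ in a bounded set, $\V_i(y)$ is the minimum of $W_L(C_i^+y+\cdot)$ over a fixed compact subset of $\ker C_i$. So $\V_i$ is continuous.

Obviously $V\leq W_L$. Given $x$, choose points $x^i$ that attain $\V_i(C_ix)$. Then $V(x)=\max_iW_L(x^i)$, and Lemma~\ref{lem:cover} yields
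\begin{equation}\label{eq:sandwich}
W_{1/L}\leq V\leq W_L.
\end{equation}

\emph{Conclusion.} Given $\xi$ and $w$, choose $e'\in D_L(f^M(\xi)+w)$ with $W(\iota(e'))=W_L(f^M(\xi)+w)$. By the Lipschitz property of $D_L$ and \eqref{eq:shadow}, there is $e\in D_{1/L}(\xi)$ with $|e'-g^M(e)|\leq c|w|$. Put $z=\iota(e)$ and
\[
w'=\iota(e')-f^M(z)=\iota(e')-\iota(g^M(e)).
\]
Then \eqref{eq:sep} follows from \eqref{eq:sandwich}.
\end{proof}

\begin{remark}\label{rem:d0}
For $d=0$ a norm suffices, as in \cite{GW16}. Choose $M$ with $|A^M\xi|_C\leq\frac18|\xi|_C$. If $\varepsilon$ is small, $f(0)=0$ and $\Lip(f-A)\leq\varepsilon$, then $|f^M(\xi)+w|_C\leq\frac14|\xi|_C+|w|_C$ for all $\xi,w$.
\end{remark}

\section{Relaxed ISS Small-Gain Theorems}\label{sec:sgt}

We can now state the main result.

\begin{theorem}\label{theo:main}
Let $C$ be a decomposition and let $\spr A\leq1$. The following are equivalent.
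\begin{enumerate}
\item $C$ is admissible for $A$.
\item Every system \eqref{eq:sys} with linearization $A$ is ISS if and only if it satisfies the relaxed small-gain conditions with some horizon.
\item Every system \eqref{eq:sys} with linearization $A$ satisfies the relaxed small-gain conditions with a constant horizon if and only if it is ISS and satisfies {\rm(L)}.
\item There are $\varepsilon>0$ and an integer $M\geq1$ such that, for every $f$ with $f(0)=0$ and $\Lip(f-A)\leq\varepsilon$, the system
\begin{equation}\label{eq:add}
x(k+1)=f(x(k))+u(k)
\end{equation}
is ISS if and only if it satisfies the relaxed small-gain conditions with the constant horizon $M$.
\end{enumerate}
\end{theorem}

If a system with linearization $A$ is expISS, then $d=0$ and (L) holds. For such systems the necessity of the small-gain conditions, proved in \cite[Section~5.2]{GW16}, is therefore contained in the case $d=0$ of (iii).

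Section~\ref{subsec:converse} shows that (i) implies the other statements, and Section~\ref{subsec:sharp} proves the reverse implications. Section~\ref{subsec:part} evaluates the criterion.

\subsection{Non-conservative small-gain theorems}\label{subsec:converse}

\begin{proposition}\label{prop:local}
Let $C$ be admissible for $A$. Then every ISS system with linearization $A$ satisfies {\rm(S)}, with $M_0$ depending only on $A$ and $C$.
\end{proposition}

\begin{proof}
Let $f=G(\cdot,0)$, and take $\varepsilon,M$ from Theorem~\ref{theo:sep} or Remark~\ref{rem:d0}. Choose $r_1>0$ such that $f-A$ is $\frac\varepsilon2$-Lipschitz on $\B(0,r_1)$. The radial retraction $\pi_r$ onto $\B(0,r)$ is $2$-Lipschitz. Hence $\tilde f=A+(f-A)\circ\pi_{r_1}$ satisfies $\Lip(\tilde f-A)\leq\varepsilon$, and it agrees with $f$ near $0$. We claim that there is a continuous separable $V$ with
\begin{equation}\label{eq:localdecay}
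V(f^M(\xi))\leq\tfrac12V(\xi)\qquad\text{for all small }\xi.
\end{equation}
For $d=0$ this follows from Remark~\ref{rem:d0}.

Let $d\geq1$. Take $\beta$ from \eqref{eq:ISS}, $\alpha_1,\alpha_2$ from Lemma~\ref{lem:comp}(iii), and $r>0$ with $\beta(r,0)\leq r_1$. On $\B(0,r)$ put
\[
W(z)=\sup_{k\in\N}2^k\alpha_1(|f^k(z)|).
\]
The $k$th term is continuous and at most $2^{-k}\alpha_2(|z|)$. So $W$ is continuous and $\alpha_1(|z|)\leq W(z)\leq\alpha_2(|z|)$. Also $W(f^M(z))\leq2^{-M}W(z)$ for small $z$. Extend $W$ to $\R^n$ by $W(z)=W(\pi_r(z))+|z-\pi_r(z)|$, and apply Theorem~\ref{theo:sep} to $\tilde f$ and $W$ with $w=0$. If $\xi$ is small, so is the point $z$ in \eqref{eq:sep}. Thus
\[
V(f^M(\xi))\leq W(f^M(z))\leq\tfrac12W(z)\leq\tfrac12V(\xi),
\]
which proves the claim.

Finally, $V(x(M,\xi,u))$ is a uniformly continuous function of $(\xi,u(0),\dots,u(M-1))$ on a compact neighborhood of the origin. There it exceeds $V(f^M(\xi))$ by at most $\sigma_0(\nrm u)$, for some $\sigma_0\in\Ki$. With \eqref{eq:localdecay} this gives (S).
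\end{proof}

\begin{proposition}\label{prop:add}
Let $C$ be admissible for $A$, and take $\varepsilon,M$ from Theorem~\ref{theo:sep} or Remark~\ref{rem:d0}. Let $f$ be continuous and let \eqref{eq:add} be ISS. Suppose that $a:=\sup|f-\tilde f|<\infty$ for a map $\tilde f$ with $\tilde f(0)=0$ and $\Lip(\tilde f-A)\leq\varepsilon$. Then there are a separable $V$ and $\gamma\in\Ki$ with
\[
V(x(M,\xi,u))\leq\max\{\tfrac12V(\xi),\gamma(a+\nrm u)\}\qquad\text{for all }\xi,u.
\]
\end{proposition}

\begin{proof}
Since $\tilde f$ is Lipschitz, there is $c_1$ such that $x(M,\xi,u)=\tilde f^M(\xi)+w$ with $|w|\leq c_1(a+\nrm u)$. In particular $|f^M-\tilde f^M|\leq c_1a$. For $d=0$ the assertion now follows from Remark~\ref{rem:d0}.

For $d\geq1$ take $W$ and its gain $\gamma_0$ from Proposition~\ref{prop:known}(ii). Then
\[
W(f^M(z)+\mu)\leq\max\{\tfrac12W(z),\gamma_0(|\mu|)\}\qquad\text{for all }z,\mu.
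\]
Apply Theorem~\ref{theo:sep} to $\tilde f$ and $W$. We can write $\tilde f^M(z)+w'=f^M(z)+\mu$ with $|\mu|\leq(c+1)c_1(a+\nrm u)$. So the assertion follows from \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof that (i) implies (ii)--(iv) in Theorem~\ref{theo:main}]
The small-gain conditions imply ISS by Proposition~\ref{prop:normal}. The remaining parts of (ii) and (iii) follow from Proposition~\ref{prop:local} and Theorem~\ref{theo:glue}. For (iv), use Proposition~\ref{prop:add} with $\tilde f=f$, followed by Proposition~\ref{prop:normal}.
\end{proof}

The same construction verifies (L) for systems that are critical at infinity. This gives a converse with a constant horizon and no assumption on the decay at any scale.

\begin{corollary}\label{cor:infty}
Let $f\in C^1(\R^n,\R^n)$ with $f(0)=0$, $Df(0)=A$ and $Df(x)\to A_\infty$ as $|x|\to\infty$. Assume that $A$ and $A_\infty$ have spectral radius at most one and that $C$ is admissible for both. Then \eqref{eq:add} is ISS if and only if it satisfies the relaxed small-gain conditions with a constant horizon.
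\end{corollary}

\begin{proof}
Let \eqref{eq:add} be ISS. Put $\phi=f-A_\infty$, so that $D\phi(x)\to0$ and $\phi(x)/|x|\to0$ as $|x|\to\infty$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and define
\[
\tilde f(x)=A_\infty x+(1-\chi(x/R))\phi(x).
\]
Then $f-\tilde f$ is bounded, and $\Lip(\tilde f-A_\infty)\to0$ as $R\to\infty$. Proposition~\ref{prop:add}, applied to $A_\infty$, gives (L). Now use Theorem~\ref{theo:main}(iii).
\end{proof}

\subsection{Necessity of admissibility}\label{subsec:sharp}

The following theorem shows that each of (ii)--(iv) fails when (i) fails, and so completes the proof of Theorem~\ref{theo:main}. It excludes all monotone gain operators, not only those of maximum type.

\begin{theorem}\label{theo:counter}
Let $\spr A\leq1$, let $C$ not be admissible for $A$, and let $\varepsilon>0$. Then there is $f\in C^1(\R^n,\R^n)$ with $f(0)=0$, $Df(0)=A$ and $\Lip(f-A)\leq\varepsilon$ such that:
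\begin{enumerate}
\item System~\eqref{eq:add} is ISS and satisfies {\rm(L)}.
\item Let $M\geq1$, let $\V_i:\R^{n_i}\to\R_+$ be positive away from $0$, and put $\mathbf V=(\V_i\circ C_i)_{i=1}^N$. If $\Gamma$ is monotone and $\mathbf V\circ f^M\leq\Gamma\circ\mathbf V$ near the origin, then $\Gamma$ violates the small-gain condition.
\end{enumerate}
\end{theorem}

We will construct arbitrarily small solutions along which every subsystem returns to its initial state, although not all at the same time. In this subsection we use a Euclidean norm with $E\perp F$, and we write $A_E$ for the restriction of $A$ to $E$. Note that $d\geq1$. The first lemma provides the points of return.

\begin{lemma}\label{lem:targets}
Let $C$ not be admissible for $A$, and let $0<\delta<1$. There are $\eta\in F$, finitely many disjoint balls $\B(z_j,r_j)$ not containing $\eta$, and points $t_j\in E^+\setminus\{0\}$ with $|t_j-z_j|<\delta r_j$, such that for every $i$ there is $j$ with $C_iz_j=C_i\eta$.
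\end{lemma}

\begin{proof}
If $J=\emptyset$, let $\eta=0$. Otherwise take $\eta\in\Z\cap F$ with $\eta\neq0$, and for $i\in J$ choose $e_i\in E^+$ with $C_ie_i=C_i\eta$. These points differ from $\eta$. Discard repetitions, and surround the remaining points by small disjoint balls not containing $\eta$.

For $i\notin J$ choose pairwise distinct nonzero vectors $e_i\in E^+\cap\ker C_i$. Let $\varrho>0$ be such that the corresponding balls $\B(e_i,2\varrho)$ are disjoint and do not contain $0$. Add the balls $\B(\eta+Te_i,T\varrho)$ to the collection. They are disjoint and have distance at least $T\varrho$ from $\eta$. For large $T$ they miss the earlier balls, and $|\eta|<\delta T\varrho$.

Each center $z_j$ now has distance less than $\delta r_j$ from $E^+$. As $E^+\setminus\{0\}$ is dense in $E^+$, the points $t_j$ exist.
\end{proof}

The second lemma provides a solution that passes close to these points.

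\begin{lemma}\label{lem:block}
Let $C$ not be admissible for $A$, let $0<\delta<1$, and let $M\geq1$. Then there are
\begin{itemize}
\item a Schur matrix $B$ on $E$, and a smooth diffeomorphism $h$ of $E$ that is the identity outside a compact set $\Sigma\subset E\setminus\{0\}$;
\item a point $\xi=e+\eta$ with $e\in E\setminus\{0\}$, $\eta\in F$ and $h(e)=e$;
\item finitely many disjoint balls $\B(y_j,r_j)$ that miss $F\cup\{\xi\}$, and positive multiples $k_j$ of $M$,
\end{itemize}
with the following properties, where $g=h\circ B\circ h^{-1}$.
\begin{enumerate}
\item $\|Dg-A_E\|\leq\delta$ on $E$. In particular $\|B-A_E\|\leq\delta$.
\item The points $x_j=g^{k_j}(e)+A^{k_j}\eta$ satisfy $|x_j-y_j|<\delta r_j$.
\item For every $i$ there is $j$ with $C_iy_j=C_i\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is a matrix $R$ of finite order with $\|R-A_E\|<\delta/2$. To see this, write $A_E$ in a suitable basis as a direct sum of companion matrices. Each characteristic polynomial is a product of factors $z^2-2z\cos\vartheta+1$, at most one factor $z-1$, and at most one factor $z+1$. Move the angles $\vartheta$ slightly to distinct rational multiples of $\pi$ in $(0,\pi)$. The new companion matrices have simple eigenvalues that are roots of unity, so they have finite order.

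Let $\ell$ be the order of $R$. Choose $e\neq0$ outside the proper subspaces $\ker(R^k-I)$, $0<k<\ell$. If $d=1$, choose it with $-e\in E^+$. Let $U\subset E$ be an open ball centered at $e$ such that $0\notin\overline U$ and the sets $U,RU,\dots,R^{\ell-1}U$ are disjoint. Take the data of Lemma~\ref{lem:targets}, and scale them by a positive factor so that $e+P\B(z_j,r_j)\subset U$ for all $j$. Put $\xi=e+\eta$ and $y_j=e+z_j$. Then the balls $\B(y_j,r_j)$ are as required, and (iii) holds.

We construct $h$ commuting with $R$ such that
\[
h(e)=e,\qquad h(\lambda_je)=e+t_j\quad\text{for some }\lambda_j\in(0,1).
\]
If $d=1$, the identity will do. Let $d\geq2$, and choose distinct $\lambda_j<1$ with $\lambda_je\in U$. The points $e$ and $e+t_j$ are distinct and lie in $U$. On a connected manifold of dimension at least two, the compactly supported smooth diffeomorphisms act transitively on tuples of distinct points of any given length \cite{MV94}. So there is such a diffeomorphism $h_0$ of $U$ with the required values. Put $h=R^k\circ h_0\circ R^{-k}$ on $R^kU$, and let $h$ be the identity elsewhere.

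For $a\in[\frac12,1]$ let $g_a=h\circ(aR)\circ h^{-1}$. Then $g_1=R$, and $g_a=aR$ outside a compact set independent of $a$. Hence $Dg_a\to R$ uniformly as $a\uparrow1$. Choose positive multiples $k_j=k_j(a)$ of $\ell M$ with $a^{k_j}\to\lambda_j$ as $a\uparrow1$. Then $k_j\to\infty$, and
\[
g_a^{k_j}(e)+A^{k_j}\eta=h(a^{k_j}e)+A^{k_j}\eta\ \longrightarrow\ e+t_j .
\]
Thus (i) and (ii) hold with $B=aR$, for $a<1$ sufficiently close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:counter}]
Let $\varepsilon'>0$ be small. Let $\delta\leq\min\{\varepsilon',\frac12\}$ be so small that Lemma~\ref{lem:slow} applies with $\varepsilon'$, and let $\Lambda$ be the constant in that lemma. For each $l\geq1$ apply Lemma~\ref{lem:block} with $\delta/l$ and $M=l!$, and mark the resulting data with the index $l$. Choose a shell $X_l=\{e\in E:a_l\leq|e|\leq b_l\}$, with $a_l>0$, whose interior contains
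\begin{itemize}
\item every $e\in E$ with $|e'|/\Lambda\leq|e|\leq\Lambda|e'|$ for some $e'\in\Sigma_l$;
\item the sets $P\B(y_{lj},r_{lj})$, and the points $B_l^ke_l$ for $0\leq k\leq\max_jk_{lj}$.
\end{itemize}
Take $b_l$ so large that $\B(0,b_l)$ contains $\xi_l$ and the balls $\B(y_{lj},r_{lj})$.

\emph{Step 1: the dynamics on $E$.} Lemma~\ref{lem:slow} provides a map $g_0$, a function $W_E$ and scaling factors $s_l$. The properties in Lemma~\ref{lem:block} are preserved if $h_l$ is replaced by $s_lh_l(\cdot/s_l)$ and all points, radii and sets are multiplied by $s_l$. We make this replacement and keep the notation. The shells $X_l$ are now disjoint and shrink to $0$, and $g_0=B_l$ on $X_l$.

Let $h=h_l$ on $X_l$, and let $h$ be the identity elsewhere. Since $h$ preserves each shell, it is a homeomorphism of $E$ and a diffeomorphism of $E\setminus\{0\}$. Put $g=h\circ g_0\circ h^{-1}$. By the choice of the shells, $g_0(e)\in\Sigma_l$ implies $e\in X_l$. Hence $g=g_l$ on $X_l$, and $g=g_0$ outside the shells. It follows that $\|Dg-A_E\|\leq\varepsilon'$ away from $0$, and that $Dg(e)\to A_E$ as $e\to0$. So $g$ is $C^1$ with $Dg(0)=A_E$. Moreover,
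\[
g^k(e_l)=h(B_l^ke_l)=g_l^k(e_l)\qquad\text{for }0\leq k\leq\max_jk_{lj}.
\]
The map $f_0(x)=g(Px)+AQx$ therefore satisfies $f_0^{k_{lj}}(\xi_l)=x_{lj}$.

\emph{Step 2: exact returns.} The balls $\B(y_{lj},r_{lj})$ are disjoint for all $l,j$ and contain none of the points $\xi_{l'}$, because data with different indices $l$ project into different shells. They shrink to $0$ as $l\to\infty$. Let $\chi$ be smooth, equal to $1$ on $\B(0,\frac12)$, and supported in the open unit ball. Define
\[
H(x)=x+\sum_{l,j}\chi\Big(\frac{x-y_{lj}}{r_{lj}}\Big)(y_{lj}-x_{lj}).
\]
On the balls with index $l$ we have $\|DH-I\|\leq(\delta/l)\max|\nabla\chi|$. For small $\varepsilon'$, the map $H$ is thus a $C^1$ diffeomorphism of $\R^n$ with $H(0)=0$ and $DH(0)=I$. It fixes each $\xi_l$ and maps $x_{lj}$ to $y_{lj}$. Put
\[
f=H\circ f_0\circ H^{-1}.
\]
Then $f$ is $C^1$ with $f(0)=0$ and $Df(0)=A$, and $\Lip(f-A)\leq\varepsilon$ if $\varepsilon'$ is small enough. Furthermore,
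\begin{equation}\label{eq:return}
\text{for all $l$ and $i$ there is a positive multiple $k$ of $l!$ with }\ C_if^k(\xi_l)=C_i\xi_l .
\end{equation}

\emph{Step 3: proof of (i).} The matrix $A'=B_1P+AQ$ is Schur and $f-A'$ is bounded, so (L) holds. Choose a norm $|\cdot|_*$ and $\kappa\in(0,1)$ with $|A'x|_*\leq\kappa|x|_*$. The function
\[
W_0(x)=W_E\big(h^{-1}(PH^{-1}(x))\big)+|QH^{-1}(x)|_*
\]
is continuous, proper and positive definite, and $W_0(f(x))<W_0(x)$ for $x\neq0$. Take $r>0$ such that $|f(x)|_*\leq\kappa|x|_*+(1-\kappa)r$ for all $x$. Take $c>\max\{W_0(x):|x|_*\leq r\}$, and put
\[
W(x)=\min\{W_0(x),c\}+\max\{|x|_*-r,0\}.
\]
Under $f$ the first term does not increase, and it decreases strictly if $0<|x|_*\leq r$. The second term contracts by the factor $\kappa$. Hence $W-W\circ f$ is continuous, positive away from $0$ and radially unbounded, so it dominates some $\alpha(|x|)$ with $\alpha\in\Ki$. The first term of $W$ is constant outside a compact set and the second is Lipschitz. Thus $W(x+\mu)\leq W(x)+\sigma(|\mu|)$ for some $\sigma\in\Ki$. By Proposition~\ref{prop:known}(i), system \eqref{eq:add} is ISS.

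\emph{Step 4: proof of (ii).} The origin is stable and $\xi_l\to0$. So we can fix $l\geq M$ such that $\mathbf V\circ f^M\leq\Gamma\circ\mathbf V$ holds along the whole forward orbit of $\xi_l$. Put $s^k=\mathbf V(f^{kM}(\xi_l))$, and note that $s^0\neq0$. By \eqref{eq:return} there is $K\geq1$ with $s^0\leq\max_{1\leq k\leq K}s^k$, where maxima are taken componentwise. For $s=\max_{0\leq k<K}s^k\neq0$, monotonicity gives
\[
\Gamma(s)\geq\max_{0\leq k<K}\Gamma(s^k)\geq\max_{1\leq k\leq K}s^k\geq s.\qedhere
\]
\end{proof}

\subsection{Disjoint subsystems and shared coordinates}\label{subsec:part}

Let $C$ be a partition. If $d=1$, choose right and left eigenvectors $v=(v_1,\dots,v_N)$ and $w=(w_1,\dots,w_N)$ of the critical eigenvalue $\pm1$, with $w^\top v=1$. The numbers $p_i=w_i^\top v_i$ are the \emph{participation factors}. Their sum is one.

\begin{corollary}\label{cor:part}
Let $\spr A\leq1$, and let $C$ be a partition with $N\geq2$.
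\begin{enumerate}
\item $C$ is admissible for $A$ if and only if $d=0$, or $d=1$ and $p_i>0$ for all $i$.
\item If $d=1$ and $p_i<0$ for some $i$, then no system with linearization $A$ satisfies the relaxed small-gain conditions, with any horizon.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $d\geq2$ and $J\neq\emptyset$. Then $\Z=\prod_{i\in J}C_iE\times\prod_{i\notin J}\R^{n_i}$ is a subspace of dimension at least $d+1$. So it meets $F$ nontrivially.

Let $d=1$ and $E^+=\R_+v$. Then $F=\ker w^\top$ and $\Z=\prod_{v_i\neq0}\R_+v_i\times\prod_{v_i=0}\R^{n_i}$. If all $p_i$ are positive, then $w^\top x>0$ on $\Z\setminus\{0\}$, and $C$ is admissible. Suppose that $p_i\leq0$. We choose $x\in\Z$ supported in block $i$ with $w^\top x\leq0$, as follows. If $v_i\neq0$, take $x_i=v_i$. Otherwise take any $x_i\neq0$ with $w_i^\top x_i\leq0$. Then $x-(w^\top x)v$ lies in $\Z\cap F$, and its $i$th block is nonzero.

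(ii) Suppose that the conditions hold with a horizon equal to $M$ near $0$. Take $V$ from Proposition~\ref{prop:normal}, and let $f=G(\cdot,0)$. Let $\Pi$ be the projection that sets block $i$ to zero. Separability gives $V\circ\Pi\leq V$. Hence, for each $k\geq1$, small sublevel sets of $V$ are invariant under $f^{2kM}\circ\Pi$, and the origin is stable for this map. Linearization yields $\spr(A^{2kM}\Pi)\leq1$. But $A^{2kM}\Pi\to vw^\top\Pi$ as $k\to\infty$, and the limit has the eigenvalue $1-p_i>1$.
\end{proof}

The obstruction disappears when the subsystems have enough coordinates in common.

\begin{corollary}\label{cor:share}
Let $x=(x_1,\dots,x_N)$ be any partition, and let \eqref{eq:sys} have linearization $A$ with $\spr A\leq1$. There is a set $y$ of $d$ scalar coordinates of $x$ such that the decomposition $C_ix=(x_i,y)$, with repeated coordinates omitted, is admissible for $A$. For this decomposition the system is ISS if and only if it satisfies the relaxed small-gain conditions with some horizon, and in that case the horizon can be chosen constant if and only if {\rm(L)} holds.

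If $2\leq d<n$, then no decomposition with $n_i\leq d$ for all $i$ is admissible for $A$.
\end{corollary}

\begin{proof}
A basis matrix of $E$ has $d$ linearly independent rows. Let $y$ consist of the corresponding coordinates. They determine the points of $E$, so $J=\{1,\dots,N\}$. If $x\in\Z$, there are $e^i\in E$ with $C_ie^i=C_ix$. All $e^i$ have the same coordinates $y$, so they coincide, and their common value is $x$. Thus $\Z\subset E$, and $C$ is admissible. The equivalences follow from Theorem~\ref{theo:main}.

If $d\geq2$ and $n_i\leq d$, then $C_iE^+=\R^{n_i}$ for each $i\in J$. Hence $\Z=\R^n$, which contains $F\neq\{0\}$ when $d<n$.
\end{proof}

In particular, for scalar subsystems and $2\leq d<n$, sharing $d-1$ coordinates is never admissible.

\section{Example}\label{sec:example}

Let $v=(1,1,1)^\top$, $q=(1,1,-2)^\top$ and $w=(a,\frac23-a,\frac13)^\top$ with $a>0$. With $h=\tanh$, consider the system on $\R^3$ given by
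\begin{equation}\label{eq:ex}
G(x,\mu)=h(w^\top x)\,v+\Big(\tfrac18h(w^\top x)^2+x_1-x_2\Big)q+\mu .
\end{equation}
Its linearization $A=vw^\top+q\,(1,-1,0)$ satisfies $A^2=vw^\top$ and has the eigenvalues $1,0,0$. So $d=1$, the participation factors are $p_i=w_i$, and the system is not expISS. The first subsystem is unstable when decoupled, since $A_{11}=1+a$.

Put $c_i(t)=t+\frac18q_i\min\{t^2,1\}$. These functions have slopes in $[\frac12,\frac32]$, and $\sum_iw_ic_i(t)=t$. For zero input, one step replaces $w^\top x$ by $h(w^\top x)$ and $x_1-x_2$ by $0$. Therefore
\begin{equation}\label{eq:ex2}
x_i(2,\xi,0)=c_i\big(h(h(w^\top\xi))\big).
\end{equation}
As $G$ is Lipschitz, an input changes this value by at most a constant times $\nrm u$.

First let $a=\frac13$, so that the partition into scalars is admissible. Put $\V_i=|c_i^{-1}|$ and $r=\max_j\V_j(\xi_j)$. Then $c_i(-r)\leq\xi_i\leq c_i(r)$ for all $i$, and hence $|w^\top\xi|\leq r$. By \eqref{eq:ex2}, there is a constant $c$ with
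\begin{equation}\label{eq:ex3}
\V_i(C_ix(2,\xi,u))\leq\tanh\Big(\max_j\V_j(C_j\xi)\Big)+c\nrm u .
\end{equation}
Since $\id-\tanh\in\Ki$, this implies \eqref{eq:RSG} with $M=2$ and $\gamma_{ij}=\frac12(\id+\tanh)$. So the system is ISS.

This conclusion cannot be reached with the scaled norms used in \cite{GW16}, nor from \cite[Theorem~11]{NGGRW18} with norms as measurement functions. Indeed, fix any $M\geq1$ and let $t>0$ be small. Then $t_M:=h^M(t)=t+O(t^3)$ and
\[
x(M,\pm tv,0)=\pm t_Mv+\tfrac18t_M^2q .
\]
For each $i$, one of the two signs gives $|x_i(M)|=t_M+\frac18|q_i|t_M^2>t$. If each $\V_i$ is a nondecreasing function of $|\xi_i|$, then \eqref{eq:RSG} forces $\Gamma_\oplus(s)\geq s$ for $s=(\V_i(t))_i$.

Now let $a=1$, so that $p_2=-\frac13$. By Corollary~\ref{cor:part}(ii), no local functions, gains and horizon work for the partition into scalars. Following Corollary~\ref{cor:share}, we share the coordinate $x_1$. With $t=c_1^{-1}(\xi_1)$, put
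\[
\V_1(\xi_1)=|t|,\qquad\V_i(\xi_1,\xi_i)=|t|+|\xi_i-c_i(t)|,\quad i=2,3.
\]
Since $w^\top\xi=t+\sum_{i=2,3}w_i(\xi_i-c_i(t))$, we again have $|w^\top\xi|\leq\max_j\V_j(C_j\xi)$. Thus \eqref{eq:ex3} holds and the system is ISS. It is an analytic ISS system to which the theorem of \cite{GW16} does not apply for the scalar partition, while one shared coordinate and two steps suffice.

\section{Conclusion}

We characterized the linearizations and decompositions for which the relaxed ISS small-gain theorem is non-conservative. For systems that are continuous near the origin with $C^1$ unforced dynamics there, the criterion can always be met by sharing as many coordinates as there are critical eigenvalues. The horizon is then constant near the origin, and it can be chosen constant everywhere exactly under the large-signal condition (L). The converse starts from a Lyapunov function of the overall system, so it is an existence result rather than an algorithm. Apart from the case of a negative participation factor, our counterexamples are only shown to be $C^1$. We do not know whether more decompositions become non-conservative within the class of analytic systems.

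\appendix
\section{Auxiliary lemmas}

\subsection{An invariant graph}

The following result is standard, see e.g.\ \cite{HPS77}. We include the graph transform argument in order to fix the constants. The maps $\iota$ and $\tau$ are those of Section~\ref{sec:lyap}.

\begin{lemma}\label{lem:graph}
Let $d\geq1$ and use the norm \eqref{eq:norm}. Let $0<\delta\leq1$ and $0<\varepsilon\leq\delta(\lambda-\kappa)/4$. If $f(0)=0$ and $\Lip(f-A)\leq\varepsilon$, there is $\psi:E\to F$ with $\psi(0)=0$ and $\Lip\psi\leq\delta$ such that $g=P\circ f\circ\iota$ is a homeomorphism of $E$, $f\circ\iota=\iota\circ g$, and
\begin{gather*}
|g(e)-g(e')|\geq(\lambda-\varepsilon)|e-e'|,\\
|Pf(x)-g(Px)|\leq\varepsilon|\tau(x)|,\qquad|\tau(f(x))|\leq(\kappa+2\varepsilon)|\tau(x)|
\end{gather*}
for all $e,e'\in E$ and $x\in\R^n$.
\end{lemma}

\begin{proof}
The maps $\psi$ with $\psi(0)=0$ and $\Lip\psi\leq\delta$ form a complete space under the metric $\sup_{e\neq0}|\psi(e)-\psi'(e)|/|e|$. For each of them $\iota_\psi$ is an isometry, so $g_\psi=P\circ f\circ\iota_\psi$ differs from $A|_E$ by an $\varepsilon$-Lipschitz map. Hence $g_\psi$ satisfies the first inequality, and it is a homeomorphism by the contraction principle. Put
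\[
T\psi=Q\circ f\circ\iota_\psi\circ g_\psi^{-1}.
\]
Then $T\psi(0)=0$ and $\Lip T\psi\leq(\kappa\delta+\varepsilon)/(\lambda-\varepsilon)\leq\delta$.

Given $x$, let $z=\iota_\psi(Px)$, so that $x-z=\tau_\psi(x)\in F$. Then
\[
|Pf(x)-Pf(z)|\leq\varepsilon|\tau_\psi(x)|,\qquad|Qf(x)-Qf(z)|\leq(\kappa+\varepsilon)|\tau_\psi(x)|.
\]
Since $f(z)$ lies on the graph of $T\psi$, it follows that $|\tau_{T\psi}(f(x))|\leq(\kappa+2\varepsilon)|\tau_\psi(x)|$. For $x=\iota_{\psi'}(e)$ this reads
\[
|(T\psi'-T\psi)(g_{\psi'}(e))|\leq(\kappa+2\varepsilon)|\psi'(e)-\psi(e)|.
\]
Thus $T$ is a contraction with factor $(\kappa+2\varepsilon)/(\lambda-\varepsilon)<1$. Its fixed point has all the stated properties.
\end{proof}

\subsection{Slow variation across scales}

This lemma adapts the argument for slowly varying linear systems \cite{Des70}, with the logarithm of the norm in place of time.

\begin{lemma}\label{lem:slow}
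Let $A_E$ be a linear map on a Euclidean space $E\neq\{0\}$ with all eigenvalues on the unit circle, and put $\Lambda=2\max\{\|A_E\|,\|A_E^{-1}\|\}$. For every $\varepsilon>0$, all sufficiently small $\delta>0$ have the following property. For $l\geq1$ let $B_l$ be Schur with $\|B_l-A_E\|\leq\delta/l$, and let $X_l=\{e:a_l\leq|e|\leq b_l\}$ with $0<a_l<b_l$. Then there are $s_l>0$ and a $C^1$ map $g_0:E\to E$ such that:
\begin{enumerate}
\item The shells $s_lX_l$ are disjoint and $s_lb_l\to0$. We have $g_0=B_l$ on $s_lX_l$, and $g_0=B_1$ outside a bounded set.
\item $Dg_0(0)=A_E$, $\|Dg_0-A_E\|\leq\varepsilon$, and $|e|/\Lambda\leq|g_0(e)|\leq\Lambda|e|$ for all $e$.
\item There is a continuous, proper and positive definite $W_E$ with $W_E(g_0(e))<W_E(e)$ for $e\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\nu_l=\delta/l+\max\{\spr Y:\|Y-A_E\|\leq\delta/l\}$. By continuity of the spectrum, $\nu_l\downarrow1$ as $l\to\infty$, and $\nu_1\to1$ as $\delta\to0$. The polygonal path through
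\[
B_l,\quad B_l/\nu_l,\quad B_{l+1}/\nu_l,\quad B_{l+1}
\]
consists of Schur matrices. Parametrize the union of these paths smoothly, stopping at the corners, as $B(t)$, $t\geq1$, with $B(l)=B_l$. Then $B(t)\to A_E$ as $t\to\infty$. For small $\delta$ we have $\|B(t)-A_E\|\leq\varepsilon/2$ and $\|B(t)^{\pm1}\|\leq\Lambda$ for all $t$. Let $S(t)\geq I$ be the solution of $B(t)^\top S(t)B(t)-S(t)=-I$. It depends smoothly on $t$.

Choose numbers $0<\epsilon_l\leq1/\log\Lambda$ so small that, for $t\in[l,l+1]$ and $t'\geq1$ with $|t'-t|\leq\epsilon_l\log\Lambda$,
\[
\epsilon_l\|B'(t)\|\leq\frac{\varepsilon}{2l},\qquad\|S(t')-S(t)\|\leq\frac1{2\Lambda^2}.
\]
Take a smooth nondecreasing $\theta:\R\to[1,\infty)$ that equals $1$ on $(-\infty,0]$ and satisfies the following for every $l\geq1$:
\begin{itemize}
\item $\theta'\leq\epsilon_l$ wherever $\theta\geq l-1$;
\item $\theta=l$ on an interval of length greater than $\log(b_l/a_l)$, whose right endpoint is at least $\log\max_{t\in[l,l+1]}\|S(t)\|$.
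\end{itemize}
Such a function exists, since only finitely many slope constraints apply to each rise from $l$ to $l+1$. For $e\neq0$ put
\[
t(e)=\theta(-\log|e|),\qquad g_0(e)=B(t(e))e,\qquad W_E(e)=e^\top S(t(e))e,
\]
and let $g_0(0)=0$ and $W_E(0)=0$.

The intervals on which $\theta$ is constant give (i). If $t(e)\in[l,l+1]$, then
\[
\|Dg_0(e)-B(t(e))\|\leq\epsilon_l\|B'(t(e))\|\leq\frac{\varepsilon}{2l}.
\]
In particular $Dg_0(e)\to A_E$ as $e\to0$, and (ii) follows.

We have $W_E(e)\geq|e|^2$. By the choice of the right endpoints, $W_E(e)\leq|e|$ whenever $t(e)>1$. So $W_E$ is continuous, proper and positive definite. Finally, let $t(e)\in[l,l+1]$. The numbers $\log|g_0(e)|$ and $\log|e|$ differ by at most $\log\Lambda$. Between the corresponding arguments $\theta$ changes by at most $\epsilon_1\log\Lambda\leq1$, so it remains at least $l-1$. Therefore $|t(g_0(e))-t(e)|\leq\epsilon_l\log\Lambda$, and
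\[
W_E(g_0(e))\leq W_E(e)-|e|^2+\frac{|g_0(e)|^2}{2\Lambda^2}\leq W_E(e)-\tfrac12|e|^2.\qedhere
\]
\end{proof}

\end{document}
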